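\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\title{Chains of Width One Are Universal Classifiers for Every Continuous Non-Affine Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rojas proved that a chain of threshold units, each connected to the input and to its predecessor, can separate any two disjoint finite classes. We show that the threshold can be replaced by any continuous function which is not affine, or by any function with a jump. If the activation is locally Lipschitz and not affine, the chain is even a uniform approximator of continuous functions on compact sets; for merely continuous activations this can fail. With a non-affine $C^2$ activation and $n\ge2$ inputs, depth $O(\eps^{-n/\alpha})$ suffices to approximate $\alpha$-H\"older functions on the cube within $\eps$. The weights are unrestricted real numbers.
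\end{abstract}

\section{Motivation}

Suppose that a finite set of points in $\R^n$ has been divided into a positive and a negative class, and that we want to separate them with a network having a single unit in each layer. Every unit sees the input vector $x$, through a shortcut, and the output of the unit before it. With an activation function $\sigma:\R\to\R$, the network computes
$$
h_0=0,\qquad h_i=\sigma\bigl(a_ih_{i-1}+\ell_i(x)\bigr)\quad(1\le i\le L),\qquad f=ah_L+\ell(x),
$$
where $a_i,a$ are real weights and $\ell_i,\ell$ are affine functions. We call this a \emph{chain} of depth $L$. It separates the classes if $f>0$ on the positive class and $f<0$ on the negative one. Chains are \emph{universal classifiers} if they can separate every pair of disjoint finite sets in $\R^n$.

Rojas \cite{rojas} proved universality for the threshold function $H$, given by $H(t)=1$ for $t>0$ and $H(t)=0$ otherwise. Hanin and Sellke \cite{hs} obtained it for the rectifier $\max(t,0)$. Both proofs depend on the particular shape of the activation. The universality theorems for general activations \cite{kl,ismailov} use more than one unit per layer besides the input, so that a partial result can be stored while a new term is computed. A chain has no spare unit for this purpose. Nevertheless, the shape of the activation turns out not to matter.

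We say that $\sigma$ has a \emph{jump} if, at some point, its one-sided limits exist, are finite, and differ.

\begin{theorem}\label{t:class}
Let $n\ge1$, and let $\sigma$ be continuous or have a jump. Chains with activation $\sigma$ are universal classifiers if and only if $\sigma$ is not affine.
\end{theorem}

The case $\sigma=H$ is Rojas's theorem. The statement also covers every monotone function, polynomials, and nowhere differentiable continuous functions. A little regularity allows us to pass from finite sets to compact sets.

\begin{theorem}\label{t:approx}
Let $\sigma$ be continuous, and suppose that on some interval it is Lipschitz and not affine. Then for every compact $K\subset\R^n$ the outputs of chains are dense in $C(K)$. On the other hand, there is a continuous non-affine $\sigma$ for which they are not dense in $C([-1,1])$.
\end{theorem}

For smooth units we can also count the layers.

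\begin{theorem}\label{t:depth}
Let $n\ge2$. Let $\sigma$ be continuous, and twice differentiable at a point $b$ with $\sigma'(b)\ne0$ and $\sigma''(b)\ne0$. Every polynomial of degree less than $d$ in each variable is a uniform limit on $[0,1]^n$ of chains of depth at most $C_nd^n$, where $C_n$ depends only on $n$. Consequently, for every $\alpha>0$, each function in the H\"older space $C^\alpha([0,1]^n)$ is approximated uniformly within $\eps$ at depth $O(\eps^{-n/\alpha})$.
\end{theorem}

Every non-affine $C^2$ function has such a point $b$. We begin with a module in which one unit does the storing and the computing at the same time. This takes care of smooth activations. We then move on to Lipschitz activations, and finally to arbitrary continuous ones.

\section{Adding with one unit}\label{s:add}

Fix a compact set $K\subset\R^n$, possibly finite. Let $S_L$ be the set of uniform limits on $K$ of outputs of chains of depth at most $L$. Let $S$ be the corresponding set with no bound on the depth. If $f\in S_L$, then $af+\ell\in S_L$ for every real $a$ and affine $\ell$. If $\sigma$ is continuous, then also $\sigma(f)\in S_{L+1}$. The set $S$ is closed under the same operations. Until Section~\ref{s:class} we assume that $\sigma$ is continuous.

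A \emph{rescaling} of $\sigma$ is a function $y\mapsto A\sigma(ay+b)+B$ with $A,a\neq0$. Replacing $\sigma$ by a rescaling does not change the functions computed at a given depth. Intervals are always assumed to have positive length.

We are interested in rescalings which are close to the identity, and in the shape of their error. Call a continuous function $v$ on $[-1,1]$ a \emph{profile} of $\sigma$ if there are rescalings $\varphi_i$ such that
\begin{equation}\label{e:profile}
\varphi_i(y)=y+\kappa_iv_i(y),\qquad 0\ne\kappa_i\to0,\qquad v_i\to v\ \text{uniformly on }[-1,1].
\end{equation}
Such a unit passes on almost exactly what it receives. If the part passed on is subtracted afterwards, the error can be magnified and used as the result of a computation.

For $g\in C(K)$, let $\cost(g)$ be the least integer $c\ge0$ such that
$$
f+tg\in S_{L+c}\qquad\text{for all }L\ge0,\ f\in S_L,\ t\in\R,
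$$
and let $\cost(g)=\infty$ if there is none. Affine functions have cost zero. Cost is subadditive and is not increased by multiplication with a constant. The functions of cost at most $c$ form a closed set. Taking $f=0$ shows that this set is contained in $S_c$.

\begin{lemma}\label{l:add}
Let $v$ be a profile of $\sigma$, let $g_1,\dots,g_k:K\to(-1,1)$ be continuous, and put $g_0=g_{k+1}=0$. If $\cost(g_{j+1}-g_j)\le c$ for $0\le j\le k$, then
$$
\cost\bigl(v(g_1)+\dots+v(g_k)\bigr)\le(k+1)c+k .
$$
\end{lemma}

\begin{proof}
Let $f\in S_L$ and $t\ne0$. Fix $i$ in \eqref{e:profile}, put $A=t/\kappa_i$ and $f_0=f$, and define
$$
f_j=A\,\varphi_i\bigl(g_j+f_{j-1}/A\bigr)-Ag_j\qquad(1\le j\le k).
$$
We get from $f_{j-1}+Ag_{j-1}$ to $f_{j-1}+Ag_j$ with $c$ layers, and from there to $f_j+Ag_j$ with one layer. At the end, $c$ further layers remove $Ag_k$. Hence $f_k\in S_{L+(k+1)c+k}$.

Now let $i\to\infty$, so that $|A|\to\infty$. By induction on $j$, the function $f_{j-1}$ stays bounded, the argument of $\varphi_i$ eventually lies in $[-1,1]$, and
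$$
f_j-f_{j-1}=t\,v_i\bigl(g_j+f_{j-1}/A\bigr)\longrightarrow t\,v(g_j)
$$
uniformly. Thus $f_k\to f+t\sum_jv(g_j)$.
\end{proof}

\begin{lemma}\label{l:dense}
If $\sigma$ has a non-affine profile $v$, then $S=C(K)$.
\end{lemma}

\begin{proof}
Let $V\subset S$ be the closure of the set of functions of finite cost. It is a linear space containing the affine functions. By Lemma~\ref{l:add} with $k=1$, and by continuity, $v(g)\in V$ whenever $g\in V$ and $|g|<1$ on $K$.

Let $w$ be the convolution of $v$ with a smooth mollifier supported in $[-\eta,\eta]$. For small $\eta$ it is not affine on $(-1+\eta,1-\eta)$, so $w''(b)\ne0$ at some point $b$ of this interval. For $g\in V$ and small $\eps$, Riemann sums show that $w(b\pm\eps g)\in V$. Since
$$
\eps^{-2}\bigl(w(b+\eps g)+w(b-\eps g)-2w(b)\bigr)\longrightarrow w''(b)\,g^2
$$
uniformly, $V$ is closed under squaring. It is therefore an algebra, and $V=C(K)$ by the Stone--Weierstrass theorem.
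\end{proof}

\section{Counting layers}

Computing an intermediate result and then removing it doubles the work. Lemma~\ref{l:add} avoids most of this loss in a long sum, because it goes directly from $g_j$ to $g_{j+1}$. We use it to build polynomials with a bounded number of layers per coefficient.

\begin{proof}[Proof of Theorem~\ref{t:depth}]
By Taylor's formula,
$$
\frac{\sigma(b+ay)-\sigma(b)}{a\sigma'(b)}=y+\frac{a\sigma''(b)}{2\sigma'(b)}\bigl(y^2+o(1)\bigr)\qquad(a\to0),
$$
uniformly on $[-1,1]$. So $v(y)=y^2$ is a profile. For this profile the condition $|g_j|<1$ in Lemma~\ref{l:add} can be dropped, since we may multiply all the $g_j$ by a small constant. In particular, $\cost(g^2)\le2\cost(g)+1$. From
\begin{equation}\label{e:prod}
gq=\lim_{\eps\to0}\frac{(g+\eps q)^2-g^2}{2\eps}
\end{equation}
we obtain
\begin{equation}\label{e:prodcost}
\cost(gq)\le4\cost(g)+2\cost(q)+2 .
\end{equation}

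We first treat monomials. For a coordinate function $z$, repeated squaring gives $\cost(z^{2^m})\le2^m-1$. Let $M_m$ be the largest cost of a power $z^k$ with $k<2^m$. Then $M_1=0$, and \eqref{e:prodcost} with $g=z^{2^m}$ gives $M_{m+1}\le2M_m+4\cdot2^m$. Hence $M_m\le2m2^m$. After $n-1$ more applications of \eqref{e:prodcost}, every monomial with all exponents below $2^m$ has cost at most $Cm2^m$. In this proof, $C$ denotes constants depending only on $n$.

Let $T(m)$ be the largest cost of a polynomial of degree less than $2^m$ in each variable. Adding monomials shows that $T(m)\le C$ for $m\le3$. For $m\ge4$ put $m'=\lceil3m/4\rceil<m$ and $k=2^{n(m-m')}$. Every such polynomial has the form $\sum_{j=1}^kg_jq_j$, where the $g_j$ are monomials with exponents below $2^m$, and the $q_j$ have degree less than $2^{m'}$ in each variable.

By \eqref{e:prod}, it suffices to bound the costs of $\sum_j(g_j+\eps q_j)^2$ and $\sum_jg_j^2$. Apply Lemma~\ref{l:add} to each sum. In the first, every consecutive difference consists of at most two monomials and one polynomial of cost at most $T(m')$. In the second it consists of at most two monomials. Therefore
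$$
T(m)\le(k+1)\,T(m')+Ckm2^m .
$$
Put $\tau(m)=T(m)/2^{nm}$. Since $n\ge2$, we have $m-nm'\le-m/2$, and so
$$
\tau(m)\le\bigl(1+4^{-\lfloor m/4\rfloor}\bigr)\tau(m')+Cm2^{-m/2}.
$$
The product $\prod_m(1+4^{-\lfloor m/4\rfloor})$ and the series $\sum_mm2^{-m/2}$ converge, so $\tau$ is bounded. Rounding $d$ up to a power of two proves the first assertion.

The second follows from Jackson's theorem \cite{timan}: a function in $C^\alpha([0,1]^n)$ is within $O(d^{-\alpha})$ of a polynomial of degree less than $d$ in each variable.
\end{proof}

The order $d^n$ cannot be improved for the logistic function, $\tanh$, softplus, or any other activation definable in the real exponential field. That structure is o-minimal \cite{wilkie}, so neither a definable map nor taking a closure increases the dimension of a definable set \cite{dries}. A chain of depth $L$ has at most $(n+2)(L+1)$ parameters, whereas our polynomials take arbitrary values on a grid of $d^n$ points. Approximating all of them arbitrarily well thus requires $(n+2)(L+1)\ge d^n$.

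\section{Lipschitz units}

A Lipschitz activation need not have a useful Taylor expansion. We show that when it does not supply a non-affine profile, it can imitate a rectifier.

\begin{lemma}\label{l:lip}
Let $\sigma$ be Lipschitz and not affine on a compact interval $J$. Then $\sigma$ has a non-affine profile, or $\min(f,0)\in S$ for every $f\in S$.
\end{lemma}

\begin{proof}
After rescaling, the Lipschitz constant of $\sigma$ on $J$ is $1$, and there are compact intervals $J_i\subset J$ over which the chords of $\sigma$ have slopes $s_i=1-\eta_i\to1$. We may assume that $\sigma$ is not affine on $J_i$. Otherwise we enlarge $J_i$ to a maximal interval in $J$ on which $\sigma$ is affine, and then slightly further.

The function $e_i(t)=\sigma(t)-s_it$ is Lipschitz and nonconstant on $J_i$, and has equal values at the two ends. For $\gamma\in(0,1)$, choose $I_i=[p,q]\subset J_i$ maximizing $|e_i(q)-e_i(p)|/(q-p)^\gamma$. The maximum exists because this quotient tends to zero with $q-p$. Put $\kappa_i=|e_i(q)-e_i(p)|/(q-p)>0$. Then
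\begin{equation}\label{e:holder}
|e_i(t)-e_i(t')|\le\kappa_i\,|I_i|^{1-\gamma}\,|t-t'|^\gamma\qquad(t,t'\in J_i).
\end{equation}

\emph{First case: for some $\gamma$, $\kappa_i\to0$ along a subsequence.} Choose an interval $[b_i-a_i,b_i+a_i]$ of length $\min(2|I_i|,|J_i|)$ which contains $I_i$ and lies in $J_i$. We have
$$
\frac{\sigma(b_i+a_iy)-\sigma(b_i)}{a_is_i}=y+\frac{\kappa_i}{s_i}v_i(y),\qquad
v_i(y)=\frac{e_i(b_i+a_iy)-e_i(b_i)}{a_i\kappa_i}.
$$
Here $v_i(0)=0$, and $|v_i(y)-v_i(y')|\le2|y-y'|^\gamma$ on $[-1,1]$ by \eqref{e:holder}. A further subsequence thus converges uniformly to a profile $v$. Each $v_i$ has a chord of slope $\pm1$ over an interval of length at least $1$. Its chord over $[-1,1]$ has slope zero if our interval is $J_i$. Otherwise that slope has absolute value at most $2^{\gamma-1}<1$, by \eqref{e:holder}. Hence $v$ is not affine.

\emph{Second case: $\liminf\kappa_i>0$ for every $\gamma$.} The function $D(t)=t-\sigma(t)$ is nondecreasing on $J$. Write $D(I)$ for its increment over an interval $I$. Then
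$$
(\kappa_i-\eta_i)|I_i|\le D(I_i)\le D(J_i)=\eta_i|J_i|,
$$
so $|I_i|/|J_i|\to0$. Fix $0<\eps<1/20$ and choose $\gamma$ with $\eps^\gamma>1-\eps$. For large $i$ we can extend $I_i$ on one side to an interval $I_i'\subset J_i$ of length $|I_i|/\eps$. By \eqref{e:holder},
$$
D(I_i')\le\bigl(\eta_i/\eps+\kappa_i\eps^{-\gamma}\bigr)|I_i| .
$$
Thus $D(I_i)\ge(1-\eps)D(I_i')>0$ for large $i$.

Fix such an $i$. Translate and scale both axes by the same factor, possibly negative, so that $I_i'$ becomes $[0,1]$ and $I_i$ becomes $[1-\eps,1]$. We obtain a rescaling $\varphi(y)=y-\Delta(y)$ which is $1$-Lipschitz on $[0,1]$, where $\Delta$ is nondecreasing and
$$
\Delta(0)=0,\qquad\Delta(1)=d>0,\qquad\Delta(1-\eps)\le\eps d .
$$
Since $\Delta$ is $2$-Lipschitz, $d\le3\eps$. Averaging the inequalities $\varphi(y)\le y$ and $\varphi(y)\le\varphi(1)+1-y$ gives $\varphi\le1-d/2$ on $[0,1]$. So $\varphi$ lowers the top of the interval much more than it moves the points below $1-\eps$.

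We apply this map repeatedly. Let $T_k=(1-d/2)^k$, start from $y_0\in[1/2,1]$, and put $y_{k+1}=T_k\,\varphi(y_k/T_k)$. Stop at the first $k$ with $T_k\le3/4$; then $T_k\ge3/4-2\eps$. Up to this time,
$$
0<\min(y_0,T_k-4\eps)-2\eps(1-T_k)\le y_k\le\min(y_0,T_k).
$$
Indeed, the upper bound propagates by the inequalities for $\varphi$. If $y_k\le(1-\eps)T_k$, the point moves down by at most $\eps dT_k=2\eps(T_k-T_{k+1})$. Otherwise $y_{k+1}\ge(1-\eps-d)T_k\ge T_k-4\eps$. In both cases the lower bound propagates.

The final value is within $8\eps$ of $\min(y_0,3/4)$, and it is computed from $y_0$ by a composition of rescalings. Given $f\in S$, take $y_0=3/4+\beta f$ with a small fixed $\beta>0$, and let $\eps\to0$. This shows that $\min(f,0)\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:approx}]
If $\sigma$ has a non-affine profile, Lemma~\ref{l:dense} applies. Otherwise, by Lemma~\ref{l:lip}, $S$ is closed under $f\mapsto\min(f,\ell)$ and $f\mapsto\max(f,\ell)$ for affine $\ell$. The functions obtained from an affine function by finitely many such operations are dense in $C(K)$ \cite[Proposition~3]{hs}. This proves the first assertion.

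For the second, take the Weierstrass function
$$
\sigma(t)=\sum_{k\ge0}100^{-k}\cos(10^{4k}\pi t).
$$
Let $J$ be a compact interval of length $\rho$, and let $k\ge0$ be minimal with $5\cdot10^{-4k}\le\rho$. The oscillation of $\sigma$ on $J$ is $O(100^{-k})$, as we see by bounding the terms of index below $k$ through their derivatives and the others through their amplitudes.

The interval $J$ contains four consecutive multiples of $10^{-4k}$. From one to the next, the term of index $k$ changes by $\pm2\cdot100^{-k}$, with alternating signs. The later terms do not change, and the earlier ones change by at most $\pi100^{-k}/99$ in total. So there is an absolute $c>0$ with the following property. For each $a\in\R$ there are $t_1<t_2<t_3$ in $J$ such that $a\sigma(t_2)$ exceeds both $a\sigma(t_1)$ and $a\sigma(t_3)$ by at least $c$ times the oscillation of $a\sigma$ on $J$.

The output of a chain has the form $a\sigma(g)+\ell$ with $g$ continuous. Suppose that it is within $\eps<1/4$ of $x^2$ on $[-1,1]$. The convex function $q=x^2-\ell$ has oscillation at least $1$, so $a\sigma(g)$ has oscillation at least $1/2$. Take $J=g([-1,1])$. By the intermediate value theorem there are points $x_j$ with $g(x_j)=t_j$ and with $x_2$ between $x_1$ and $x_3$. Then
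$$
q(x_2)\ge\max\bigl(q(x_1),q(x_3)\bigr)+c/2-2\eps ,
$$
and convexity forces $\eps\ge c/4$.
\end{proof}

The shortcuts can be traded for $n$ further units in each layer.

\begin{corollary}
Let $\sigma$ be continuous, and Lipschitz and not affine on some interval. Ordinary layered networks of width $n+m$, with an affine output layer and no shortcuts, are dense in $C(K,\R^m)$ for every compact $K\subset\R^n$. If $\sigma$ is also strictly increasing, the least width giving density in $C([0,1]^n)$ is exactly $n+1$.
\end{corollary}

\begin{proof}
Run $m$ chains one after another, carrying the input and the finished outputs in identity units. This takes at most $n+(m-1)+1$ units per layer. A nonconstant Lipschitz function has a nonzero derivative at some point $b$. Replace each identity unit by $y\mapsto(\sigma(b+\eps y)-\sigma(b))/(\eps\sigma'(b))$ and let $\eps\to0$.

For the lower bound, Johnson \cite{johnson} proved that networks of width at most $n$ with a continuous injective activation are not uniform approximators when $n\ge2$. When $n=1$ they compute only monotone functions.
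\end{proof}

\section{Merging points}

In this section $\sigma$ is continuous and monotone on no interval. We no longer try to pass values on unchanged. Instead we fold the line so that two points of the same class receive the same value. The difficulty is to prevent other points from colliding at the same time.

Let $G=\{(s,t)\in\R^2:s\ne t\}$. Identify $c=(s,t)$ with the affine map $c(z)=s+z(t-s)$. Under composition, $G$ is a group with identity $(0,1)$. In vector notation the product is
\begin{equation}\label{e:group}
cg=c+(t-s)\bigl(g-(0,1)\bigr).
\end{equation}
Put $\omega(s,t)=\sigma(s)-\sigma(t)$. The zero set of $\omega$ has empty interior, since $\sigma$ is constant on no interval. Hence the closures $P$ of $\{\omega>0\}$ and $Q$ of $\{\omega<0\}$ cover $G$. Both meet the connected half-plane $\{s<t\}$, since $\sigma$ is not monotone. Therefore
$$
Z=P\cap Q\cap\{s<t\}
$$
is nonempty, and $\omega=0$ on $Z$.

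\begin{lemma}\label{l:rigid}
Let $W\subset\{s<t\}$ be an open disc centered at $c_0=(s_0,t_0)\in Z$, and let $\gamma:[0,1]\to G$ be continuous and nonconstant. Then $\omega(c\,\gamma(\tau))\ne0$ for some $c\in Z\cap W$ and some $\tau$.
\end{lemma}

\begin{proof}
Suppose not. Choose $\tau_i<\tau_i'$ with $\tau_i'-\tau_i\to0$ and $\gamma(\tau_i)\ne\gamma(\tau_i')$. The elements $g_i=\gamma(\tau_i)\gamma(\tau_i')^{-1}$ differ from the identity and converge to it. Let $W'$ be the open disc concentric with $W$ and of half the radius. For large $i$ and all $c\in W'$, the path
$$
c\,\gamma(\tau_i)\gamma(\tau)^{-1},\qquad\tau_i\le\tau\le\tau_i',
$$
joins $c$ to $cg_i$ inside $W$.

We claim that $cg_i\in P$ for every $c\in P\cap W'$. Otherwise there is a nonempty open set of $c\in W'$ with $\omega(c)>0$ and $cg_i\notin P$. For each of these, the path runs from $P$ to $Q$, so it meets $Z\cap W$ at a point $c'=c\,\gamma(\tau_i)\gamma(\tau)^{-1}$. Then $\omega(c\,\gamma(\tau_i))=\omega(c'\gamma(\tau))=0$. Thus $\omega$ vanishes on an open set, which is impossible. The claim follows, and in the same way it holds for $Q$.

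By \eqref{e:group}, repeated multiplication by $g_i$ moves a point of $W'$ along a ray with direction $g_i-(0,1)$ until it leaves $W'$. The lengths of the steps tend to zero as $i\to\infty$. Pass to a subsequence along which the directions converge to a unit vector $u=(u_1,u_2)$. Since $P$ is closed,
\begin{equation}\label{e:ray}
c\in P\cap W',\quad\rho\ge0,\quad c+\rho u\in W'\qquad\Longrightarrow\qquad c+\rho u\in P,
\end{equation}
and likewise for $Q$. Let $\rho_0$ be half the radius of $W'$. Applying both statements to $c_0$ gives
$$
\chi(\rho):=\sigma(s_0+\rho u_1)=\sigma(t_0+\rho u_2)\qquad(0\le\rho\le\rho_0).
$$
Neither $u_1$ nor $u_2$ is zero, because $\sigma$ is constant on no interval.

The open set $\{\omega>0\}$ contains points $(s_0+\alpha u_1,\,t_0+\beta u_2)$ with $\alpha\ne\beta$ and with $\alpha,\beta$ arbitrarily small. For these, \eqref{e:ray} gives $\chi(\rho+\alpha)\ge\chi(\rho+\beta)$ whenever $\rho$, $\rho+\alpha$ and $\rho+\beta$ lie in $[0,\rho_0]$. Hence $\chi(\rho+\delta)\ge\chi(\rho)$ throughout $[\rho_0/3,2\rho_0/3]$, for a sequence of nonzero $\delta\to0$. We may assume that these $\delta$ all have the same sign. By iteration and continuity, $\chi$ is monotone on that interval. Then $\sigma$ is monotone on an interval, a contradiction.
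\end{proof}

\begin{lemma}\label{l:merge}
Let $y_1,\dots,y_m$ be distinct reals, $m\ge3$. There is a composition $\Phi$ of two rescalings of $\sigma$ such that $\Phi(y_1)=\Phi(y_2)$, while $\Phi(y_j)\ne\Phi(y_k)$ for every other pair $j<k$.
\end{lemma}

\begin{proof}
Let $\Theta$ be the set of $a\in G$ for which the numbers $\sigma(a(y_j))$ are distinct. It is open and dense, since each map $a\mapsto(a(y_j),a(y_k))$ is a homeomorphism of $G$. On $\Theta$ define
$$
\lambda_j(a)=\frac{\sigma(a(y_j))-\sigma(a(y_1))}{\sigma(a(y_2))-\sigma(a(y_1))} .
$$
Thus $\lambda_1=0$ and $\lambda_2=1$.

For $j\ge3$, the function $\lambda_j$ is constant on no disc. Suppose that it had the constant value $\lambda$ on one, and write $y_j=(1-r)y_1+ry_2$, so that $r\notin\{0,1\}$. Then
$$
\sigma\bigl((1-r)z+rz'\bigr)=(1-\lambda)\sigma(z)+\lambda\sigma(z')
$$
for $(z,z')$ in an open rectangle. A mixed difference in $z$ and $z'$ gives $\sigma(w+p+q)-\sigma(w+p)-\sigma(w+q)+\sigma(w)=0$ for some $w$ and all small $p,q$. By continuity $\sigma$ would be affine near $w$, which is excluded.

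For a pair $j<k$ other than $(1,2)$, the map $\gamma_{jk}=(\lambda_j,\lambda_k):\Theta\to G$ is therefore nonconstant along some segment in every disc. By Lemma~\ref{l:rigid}, the relatively closed set
$$
\bigl\{(c,a)\in Z\times\Theta:\ \omega(c\,\gamma_{jk}(a))=0\bigr\}
$$
has empty interior in $Z\times\Theta$. Choose $(c,a)$ outside these finitely many nowhere dense sets. The numbers $\sigma(c(\lambda_j(a)))$ agree for $j=1,2$ and for no other pair. Since $c(\lambda_j(a))$ is a fixed nonconstant affine function of $\sigma(a(y_j))$, they are obtained from the $y_j$ by two rescalings.
\end{proof}

\section{Classifying with arbitrary units}\label{s:class}

We can now put the modules together.

\begin{proof}[Proof of Theorem~\ref{t:class}]
If $\sigma$ is affine, so is every output, and three collinear points with alternating labels cannot be separated. Assume that $\sigma$ is not affine. Some linear functional is injective on the data, so we may take $K=\{x_1<\dots<x_N\}\subset\R$, with labels $0$ and $1$. It suffices to show that the labeling belongs to $S$, since an approximation with error below $1/2$ separates the classes after we subtract $1/2$. For $k\ge2$ fix $\theta_k\in(x_{k-1},x_k)$.

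\emph{Case 1: $\sigma$ has a jump at $b$.} If outputs $f_i$ converge to a function $f$ without zeros on $K$, then $\sigma(b+f_i/i)$ converges to $\sigma(b-)+(\sigma(b+)-\sigma(b-))H(f)$. Hence
\begin{equation}\label{e:H}
H(f)\in S\quad\text{whenever }f\in S\text{ has no zero on }K .
\end{equation}
From here we use Rojas's device of a large weight on the previous bit. Start with the constant equal to the label of $x_1$. Suppose that $u\in S$ takes values in $\{0,1\}$ and is correct at $x_1,\dots,x_{k-1}$. For large $M$, the functions
$$
H(Mu+x-\theta_k)\qquad\text{and}\qquad H\bigl(M(u-1)-x+\theta_k\bigr)
$$
belong to $S$ and agree with $u$ at those points. At $x_k$ they take the values $1$ and $0$, respectively. Induction gives the labeling.

In the remaining cases $\sigma$ is continuous.

\emph{Case 2: $\sigma$ is affine with nonzero slope on an interval.} A maximal such interval has a finite endpoint. After rescaling, $e(t)=\sigma(t)-t$ vanishes on $[-1,0]$ and is nonzero at arbitrarily small $t>0$. Given an output $f$ and a number $\tau\ne0$, take such a $t$ and put
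$$
A=\frac{\tau}{e(t)},\qquad z(x)=t+\frac{f(x)-f(x_k)}{A}+\frac{x-x_k}{2(x_N-x_1)} .
$$
As $t\to0$ we have $|A|\to\infty$, so for small $t$ all the $z(x_j)$ with $j<k$ lie in $[-1,0]$. The function $f+Ae(z)$ differs from $A\sigma(z)$ by an affine function, so one more layer computes it. It agrees with $f$ at $x_1,\dots,x_{k-1}$ and equals $f(x_k)+\tau$ at $x_k$. We can thus correct the points one after another.

\emph{Case 3: $\sigma$ is constant on an interval.} After rescaling at an endpoint of a maximal such interval, $\sigma=0$ on $[-1,0]$ and $\sigma(t)>0$ at arbitrarily small $t>0$. If an output $w$ is nonnegative on a finite set, one more layer computes the indicator of $\{w=0\}$ on that set. Namely, use $\sigma(t-Mw)/\sigma(t)$, where $M>0$ is so small that $Mw\le1$, and $t>0$ satisfies $\sigma(t)>0$ and is smaller than all positive values of $Mw$.

Suppose that $f$ equals the labeling at $x_1,\dots,x_{k-1}$. We consider only the points $x_1,\dots,x_k$. Exchanging the labels and replacing $f$ by $1-f$ if necessary, assume that $x_k$ has label $1$.

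If $f(x_k)<0$, replace $f$ by the indicator of $\{1-f=0\}$. This makes $f(x_k)=0$ and preserves the earlier values. If now $f(x_k)=0$, replace $f$ by $\sigma(\beta f+\eta(x-\theta_k))$, where $\sigma(\beta)>0$ and where $\eta>0$ is sufficiently small with $\sigma(\eta(x_k-\theta_k))>0$. In every case we now have an output which is zero at the points of label $0$ and positive at those of label $1$. One minus the indicator of its zero set equals the labeling at $x_1,\dots,x_k$.

\emph{Case 4: $\sigma$ is affine on no interval, but monotone on some interval.} After rescaling, $\sigma$ is nondecreasing on $[-1,1]$, with $|\sigma|\le1/4$ there. If it is Lipschitz on $[-1/2,1/2]$, apply Theorem~\ref{t:approx}.

Otherwise this smaller interval contains points $q<q'$ with $\sigma(q')-\sigma(q)>q'-q$. Choose $B$ with $q'-\sigma(q')<B<q-\sigma(q)$. Then $|B|\le3/4$, so $\varphi=\sigma+B$ maps $[-1,1]$ into itself. Moreover $\varphi(q)<q$ and $\varphi(q')>q'$. Every orbit of $\varphi$ is monotone and converges to a fixed point. The iterates of $\varphi$ thus converge pointwise to a nondecreasing function $\psi$, with $\psi(q)<\psi(q')$.

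The fixed points of $\varphi$ contain no interval, so $\psi$ has a jump at some $b\in[q,q']$. Since $K$ is finite, $\psi(b+\eps f)\in S$ for every $f\in S$ and all small $\eps>0$. Letting $\eps\to0$ proves \eqref{e:H}, and we finish as in Case~1.

\emph{Case 5: $\sigma$ is monotone on no interval.} Start from $f(x)=x$. As long as $f$ takes at least three values on $K$, two of them belong to the same class, and Lemma~\ref{l:merge} merges these two and no others. We end with one value for each nonempty class, and an affine map turns these values into the labels.
\end{proof}

Some assumption on $\sigma$ is needed in Theorem~\ref{t:class}. If $\sigma$ is the indicator of $\{0\}$ and $n=1$, induction shows that each $h_i$ is constant outside a set of at most two points. The output is then affine outside two points, and seven points with alternating labels cannot be separated.

\section{Discussion}

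For one wide hidden layer, a continuous activation gives universal approximation exactly when it is not a polynomial \cite{leshno}. Rojas regarded his chain as the counterpart of wide networks with depth and width exchanged \cite{rojas}, and returned to threshold chains in \cite{rojas25}. Theorems~\ref{t:class} and~\ref{t:approx} supply the corresponding criterion on the deep side. They also show that classification and approximation, which one might expect to go together, require different assumptions at width one.

The closest general result is due to Ismailov \cite{ismailov}. He proves that networks with shortcuts from the input are uniform approximators for every continuous non-affine activation, with no bound on the width. We reduce the width to one for locally Lipschitz activations, and the Weierstrass example shows that this reduction is impossible in the full generality of his theorem. Residual networks with one nonlinear unit per block \cite{lj,zzy} are a different model, since their identity connections store the partial result.

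For the rectifier, Hanin and Sellke \cite{hs} proved the density statement which we used in one of the two cases of Theorem~\ref{t:approx}. Their depth bound for Lipschitz targets is $O(\eps^{-(n+1)})$. With smooth units and $n\ge2$, Theorem~\ref{t:depth} gives $O(\eps^{-n})$, and it keeps improving with the smoothness of the target. The count $O(\eps^{-n/\alpha})$ is the same as in Mhaskar's theorem for one hidden layer of smooth units \cite{mhaskar}.

For networks without shortcuts, Kidger and Lyons \cite{kl} obtained width $n+m+2$, and $n+m+1$ for non-polynomial activations. They assume that $\sigma$ is continuous, non-affine, and continuously differentiable at a point with nonzero derivative. Neither their hypothesis nor ours contains the other, but both cover all continuous, piecewise $C^1$, non-affine functions. Width $n+m$ was known for the rectifier \cite{hs} and for several activations which can imitate it \cite{yzz}. Our corollary gives it in general, and yields the exact width $n+1$ for scalar uniform approximation with the logistic function or $\tanh$. For large $m$, the bounds of Hwang \cite{hwang} are smaller.

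Several ingredients of the proofs come from elsewhere. The passage from a non-affine function to squares in Lemma~\ref{l:dense} goes back to de Leeuw and Katznelson \cite{dk}. Extracting identities and squares from Taylor expansions is standard; see \cite{kl}. Computing a quantity, using it and then removing it is Bennett's device from reversible computation \cite{bennett}. Step functions are obtained by composing an activation with itself in \cite{shin}, and folding the data is the idea behind the width-two classifier of Szymanski and McCane \cite{sm}. Lemma~\ref{l:rigid} was suggested by the fact that the sum of two plane continua has interior unless they lie on parallel lines \cite{bjj}.

Our constructions magnify small errors, and we have not bounded the weights they require. Nor does Theorem~\ref{t:class} come with a depth bound for every activation. Its proof uses at most $3N$ layers for $N$ points, except in Case~4. We do not know whether a bound depending only on $N$ holds there as well.

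\end{document}
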